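\documentclass{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\reach}{\mbox{\sc Reach}}
\newcommand{\hd}{\mathit{head}}
\newcommand{\tl}{\mathit{tail}}
\newcommand{\gate}{\mathit{gate}}

\begin{document}

\title{Unless P = NP, Hardness of Weighted Manipulation is Undecidable for Combinations of Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holding a run-off between the winners of easily manipulated voting rules sometimes gives a rule that is hard to manipulate, and sometimes does not. We prove that, unless P = NP, no algorithm can tell these cases apart. From any Turing machine we construct a Condorcet consistent rule on 23 candidates by nesting run-offs between rules that each test one linear inequality. Coalitional manipulation of this rule, with weights written in binary, is NP-complete if the machine halts and polynomial if it does not. The same can be achieved with one run-off between two easily manipulated generalized scoring rules. Hence, unless P = NP, the known classification of positional scoring rules has no decidable extension to generalized scoring rules, even for a fixed number of candidates.
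\end{abstract}

\section{INTRODUCTION}

Simple parts can be assembled into systems that defy analysis. Wang's square tiles are a famous example. Each tile merely has four coloured edges, yet no algorithm can tell which finite sets of tiles cover the plane \cite{berger}. We show here that something similar happens when we assemble voting rules.

Narodytska, Walsh and Xia \cite{nwx} proposed to combine rules $X$ and $Y$ into a rule $X+Y$ that holds a run-off between their winners. One of their aims was to make strategic voting computationally harder. For weighted votes and three candidates, they took five rules that are polynomial to manipulate and classified each of the ten pairs as polynomial or NP-complete. One would like a criterion that settles all combinations at once. For a single positional scoring rule there is such a criterion, and it can be read off the scoring vector \cite{hh}.

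There are good reasons to expect one for combinations too. Almost all common rules are \emph{generalized scoring rules} \cite{xc,mpr}, whose winner depends only on the signs of finitely many linear functions of the votes. This class is closed under run-offs. For a fixed number of candidates, such a rule is a formula of linear arithmetic. We can therefore decide whether it is consistent, whether it is Condorcet consistent, and whether a successful coalition can always vote as a bloc.

We prove that there is nevertheless no decidable criterion for hardness, unless P = NP. Given a Turing machine, we construct a combination of very simple rules on 23 candidates. Weighted manipulation of this combination is NP-complete if the machine halts, and polynomial otherwise (Theorem~\ref{main}). Both implications are unconditional. The base rules are designed for the purpose, and they are not neutral.

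\subsection{RELATED WORK}

Conitzer, Sandholm and Lang \cite{csl} developed the study of weighted manipulation with few candidates. Hemaspaandra and Hemaspaandra \cite{hh} proved that a scoring vector $(s_1,\ldots,s_m)$ is polynomial to manipulate if $s_2=\cdots=s_m$, and NP-complete otherwise. Hemaspaandra and Schnoor \cite{hs} conjectured that there is no such dichotomy for unweighted votes and families of scoring vectors with unboundedly many candidates.

The closest results to ours show that a run-off can move complexity in either direction. This was proved for $X+Y$ in \cite{nwx}, and for run-offs that reuse a single rule by Fitzsimmons, Hemaspaandra and Hemaspaandra \cite{fhh}. The artificial rules in \cite{nwx} use unboundedly many candidates and evaluate Boolean formulas written in the votes. If rules may run arbitrary programs, then undecidability is an easy exercise. Our rules only perform a fixed number of linear comparisons. We know of no earlier undecidability result for this setting.

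We borrow several ideas. Iglesias, Ince and Loh \cite{iil} used run-offs on a majority cycle to compute. Proposition~\ref{diff} uses the differencing step of Karmarkar and Karp \cite{kk}, and Proposition~\ref{array} is a variant of a result of Prunescu \cite{prunescu}. Storing constraints in the digits of weights is standard in reductions to subset sum. Making an instance carry the computation of a Turing machine is familiar from work on constraint satisfaction \cite{fv,bg}.

\section{VOTING RULES}

A \emph{vote} is a total order on a fixed set of candidates. A \emph{profile} is a list of votes, each with a positive integer weight written in binary. A \emph{voting rule} maps every profile to one winner. We use the following kinds of rule.

\noindent{\bf $\bullet$ Constant rules:} The rule written $a$ always elects candidate $a$.

\noindent{\bf $\bullet$ Threshold rules:} Each possible vote has an integer score. One specified candidate wins if the weighted total score is positive, and a second specified candidate wins otherwise. No further tie-breaking is needed. Constant rules are a special case.

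\noindent{\bf $\bullet$ Generalized scoring rules:} There are finitely many such total scores, and the winner is a function of their signs. This is the hyperplane form \cite{mpr} of the definition in \cite{xc}, with integer coefficients.

\begin{dfn}
In the \emph{manipulation} problem for a fixed rule, the input is a profile of non-manipulators, the weights $w_1,\ldots,w_k$ of $k$ manipulators, and a candidate $p$. The question is whether the manipulators can each cast one vote so that $p$ wins.
\end{dfn}

For a generalized scoring rule this problem is in NP. The case $k=0$ is trivial, so we assume $k\geq1$. A rule is \emph{bloc manipulable} if, whenever the manipulators can succeed, they can do so by all casting the same vote. Manipulation is then polynomial, since the number of possible votes is constant. Threshold rules are bloc manipulable, as everyone can cast a vote of maximum score or everyone a vote of minimum score.

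We rely on two standard facts \cite{schaefer}. Satisfiability of Horn formulas is polynomial, and 1-in-3-SAT on positive clauses is NP-complete.

\section{VOTING RULE COMBINATOR}

Candidate $a$ \emph{beats} $b$ if a weighted majority prefers $a$ to $b$. Pairwise ties are broken by a priority order that does not depend on the votes. Our proofs work for any such order, including one that puts $p$ first. The rule $X+Y$ elects the common winner of $X$ and $Y$ if they agree. Otherwise it elects whichever of the two winners beats the other. This is the combinator of \cite{nwx} when elections between two candidates are decided by majority. A \emph{combination} is an expression built from base rules with $+$. Any combination of threshold rules is a generalized scoring rule.

We first show that run-offs can evaluate Boolean formulas. Fix candidates $a,b,c$. They form the \emph{forward cycle} if $a$ beats $b$, $b$ beats $c$ and $c$ beats $a$. They form the \emph{backward cycle} if all three results are reversed.

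\begin{proposition}\label{logic}
Let $\varphi$ be a Boolean formula whose atoms say that some total score is positive. We can construct a combination $Z_0$ of threshold rules with the following behaviour. If one of $a,b,c$ beats the other two, it wins. On the backward cycle, $a$ wins. On the forward cycle, $c$ wins if $\varphi$ holds and $a$ wins otherwise.
\end{proposition}
\myproof
Read $c$ as true and $a$ as false, so that each atom is a threshold rule. Define $\neg X=((X+b)+c)+a$. On the forward cycle, $X+Y$ computes disjunction and $\neg X$ swaps $a$ and $c$. For any $X$ with values in $\{a,b,c\}$, the rule $\neg X$ elects $a$ on the backward cycle, and elects the candidate that beats the other two if there is one. It now suffices to write $\varphi$ using disjunction and negation, with a negation outermost.
\myqed

This lets us work with a simpler problem. Let $D$ be a set of at most $10!-2$ \emph{messages}. A \emph{tally} is a vector $z\in\mathbb{N}^D$, and it \emph{uses} a message $d$ if $z(d)>0$. We write $e_d$ for a unit vector.

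\begin{dfn}
A \emph{region} is a set $W$ of tallies defined by a Boolean combination of homogeneous linear inequalities with integer coefficients. We require a \emph{blank} message, whose coordinate does not affect membership of $W$, and a \emph{spoiler} message, which no tally in $W$ uses. In the problem $\reach(W)$, we are given a tally $x$ and weights $w_1,\ldots,w_k$. We ask whether the manipulators can send messages $m_1,\ldots,m_k$ with $x+\sum_i w_ie_{m_i}\in W$.
\end{dfn}

Our 23 candidates are $a,b,c$ and ten pairs $\{d_i,d_i'\}$. A vote orders the ten pairs according to the position of the lower member of each pair. Fix a map from these $10!$ orders onto $D$. Every vote now sends a message, and every profile has a tally $z$.

\begin{proposition}\label{nested}
From a region $W$ we can construct a Condorcet consistent combination $Z$ of threshold rules on 23 candidates. Manipulation of $Z$ is polynomial if $\reach(W)$ is polynomial, and NP-complete if $\reach(W)$ is NP-hard.
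\end{proposition}
\myproof
Apply Proposition~\ref{logic} to the formula $z\in W$ to obtain $Z_0$. Let
\[
Z_1=(\cdots((d_1+d_1')+(d_2+d_2'))+\cdots)+(d_{10}+d_{10}'),\qquad Z=Z_0+Z_1.
\]
Every candidate occurs in $Z$ as a constant rule, so a Condorcet winner is always elected.

Given an instance of $\reach(W)$, take non-manipulators with tally $x$. Add three votes that send the blank message and begin $a\succ b\succ c$, $b\succ c\succ a$ and $c\succ a\succ b$. Give them a common weight larger than that of all other voters together. Whatever the manipulators do, $a,b,c$ form the forward cycle and beat everyone else. Hence $c$ wins iff $z\in W$. This proves the claim about hardness.

For the other claim, define a \emph{frame} to be a choice of one \emph{survivor} from each pair, together with an order on the survivors and $a,b,c$. A vote \emph{follows} the frame if it begins with these 13 candidates in this order. Such a vote can still send any message. A frame is \emph{good} if each survivor beats its partner when all manipulators follow the frame. If they follow a good frame, the winner depends only on whether $z\in W$.

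We claim that a successful manipulation can be changed, keeping all messages, into one that follows a good frame. Take the winners of the ten pairs as survivors. The later run-offs in $Z_1$ form a tree on the survivors, so we can order the survivors with the winner of each run-off above its loser. Let $v$ be the winner of $Z_0$, and put $v$ first among $a,b,c$. If these three form a cycle, put second the one that $v$ beats. Finally, of these two groups of candidates, put the one containing $p$ on top.

No winner of a run-off in $Z_1$ loses support against its opponent, so all these results are unchanged. Among $a,b,c$, either $v$ now beats both others, or the cycle is the same as before. So $Z_0$ still elects $v$, and $p$ still wins the last run-off. This proves the claim.

We now try the constantly many good frames. If one of them elects $p$ when $z\notin W$, the manipulators succeed by sending the spoiler. Otherwise they succeed iff some good frame elects $p$ when $z\in W$, and $W$ is reachable.
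\myqed

With more complicated base rules, one run-off is enough.

\begin{proposition}\label{single}
From a region $W$ we can construct bloc manipulable generalized scoring rules $X$ and $Y$ on 23 candidates. Manipulation of $X+Y$ is polynomial if $\reach(W)$ is polynomial, and NP-complete if $\reach(W)$ is NP-hard.
\end{proposition}
\myproof
Add two new messages $o_1,o_2$. If neither is used, both rules elect $c$ when $z\in W$ and $a$ otherwise. If at least one is used and $z(o_1)>z(o_2)$, then $X$ elects $c$ and $Y$ elects $a$. In the remaining case, $X$ elects $a$ and $Y$ elects $c$.

To make $X$ elect $c$ or $Y$ elect $a$, all manipulators send $o_1$. If this fails, then $x(o_2)\geq x(o_1)+\sum_iw_i$, and every choice fails. To make $X$ elect $a$ or $Y$ elect $c$, they all send $o_2$. If this fails, then $x(o_1)>x(o_2)+\sum_iw_i$, and again every choice fails. So both rules are bloc manipulable.

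For $X+Y$, only $p\in\{a,c\}$ can win. If $p$ beats the other of these two when all manipulators rank it first, they succeed by also sending $o_1$. If not, they need $X$ and $Y$ to agree, so nobody may use $o_1$ or $o_2$. Provided that $x$ uses neither, they can elect $a$ by sending the spoiler, and they can elect $c$ iff $W$ is reachable. To reduce $\reach(W)$ to this last case, add one sufficiently heavy vote that ranks $a$ above $c$ and sends the blank message.
\myqed

\section{STRATEGIC VOTING}

We now construct a region $W_M$ for each Turing machine $M$. The manipulators' weights will describe a circuit of AND gates, with 1-in-3 clauses on its inputs. One way to reach $W_M$ is to satisfy the clauses. Another is to point out a defect in the circuit, and such defects can be found in polynomial time.

In a circuit with no defects, conjunctions of inputs must be extended by further inputs until their length is enough to hold a halting computation of $M$. If $M$ halts, this needs only polynomially many gates, and the problem is hard. If $M$ does not halt, the circuit must compute every conjunction of its inputs. It is then so large, compared with its number of feasible input patterns, that exhaustive search is polynomial.

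There are two obstacles. First, we must be able to decode arbitrary weights and an arbitrary tally $x$, and not just the intended ones. Second, a rule cannot tell one manipulator from several who vote alike. So a test meant for one variable of the circuit must also be passed by every set of variables. We overcome this by letting only the heaviest relevant manipulators decide each test.

\subsection*{THREE OBSERVATIONS ON WEIGHTS}

Two numbers $y,y'\geq0$ are \emph{close} if $y<100y'$ and $y'<100y$. A list of positive numbers is \emph{separated} if no two of its entries are close.

\begin{proposition}\label{close}
Given integers $C\geq1$ and $x_1,x_2\geq0$, and weights $w_1,\ldots,w_k$, it is polynomial to decide whether there are disjoint sets $I_1,I_2$ for which $y_1=x_1+\sum_{i\in I_1}w_i$ and $y_2=C(x_2+\sum_{i\in I_2}w_i)$ are close.
\end{proposition}
\myproof
Take a solution with $|I_1|+|I_2|$ minimal, and let $y_j\geq y_{3-j}$. If $|I_j|\geq2$, removing its lightest member at most halves $y_j$ and leaves a solution. So $|I_j|\leq1$, and we can try every choice of $j$ and $I_j$.

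For the right choice, the starting value of $y_{3-j}$ is at most $y_j$, and so is the contribution of each member of $I_{3-j}$. Add unused indices that contribute at most $y_j$ to this side, one at a time, until its value exceeds $y_j/100$. This eventually happens, and the value is then at most $1.01y_j$. So we find a solution.
\myqed

\begin{proposition}\label{lex}
Let $w_1,\ldots,w_k$ be separated integers, let $\theta$ be an integer, and let $c_1,\ldots,c_k$ range over $\{-20,\ldots,20\}$. The equation $\theta+\sum_ic_iw_i=0$ has at most one solution. The inequality $\theta+\sum_ic_iw_i>0$ and its negation are each a disjunction of $O(k)$ conditions that prescribe the values of some of the $c_i$. The solution and the conditions can be found in polynomial time.
\end{proposition}
\myproof
Sort the weights in decreasing order. Since $40\sum_{j>i}w_j<w_i$, the sum is strictly increasing in the lexicographic order on $(c_1,\ldots,c_k)$. Binary search finds where it passes $-\theta$. An initial or final segment of this order is a union of $O(k)$ sets, each given by a prefix.
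\myqed

The third observation lets the weights express equations between the choices of different manipulators. Let $Q=\{0,1\}^5$, let $\eta=10^{-5}$, and let $\|\cdot\|$ be the maximum norm. For distinct $\alpha,\beta\in Q$, define the convex cone
\[
K_{\alpha\beta}=\{y\in\mathbb{R}^Q:\ |y_\alpha+y_\beta|\leq\eta y_\alpha,\ \ |y_\gamma|\leq\eta y_\alpha\mbox{ for all }\gamma\neq\alpha,\beta\}.
\]
A vector is \emph{regular} if it lies in one of these cones. For non-zero $y\in K_{\alpha\beta}$, exactly two coordinates exceed $\eta\|y\|$ in absolute value, namely $y_\alpha>0$ and $y_\beta<0$.

\begin{proposition}\label{diff}
Given $y_0\in\mathbb{Z}^Q$ and integers $u_1,\ldots,u_k$, consider the \emph{outcomes} $y=y_0+\sum_iu_ie_{\alpha_i}$ with $\alpha_1,\ldots,\alpha_k\in Q$. In polynomial time, we can decide whether some outcome is irregular. If none is, we can also compute a possibly inconsistent system of equations that is equivalent to $y=0$. Each equation has the form $\alpha_i=\alpha_j$, or $\alpha_i=\alpha$ for a constant $\alpha$.
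\end{proposition}
\myproof
Discard any zero $u_i$. If at most one is left, we try all outcomes. Otherwise sort so that $|u_1|\geq|u_2|\geq\cdots$. Let $t=\sum_{i\geq3}|u_i|$ and $\mu=\max(\|y_0\|,|u_1|)$.

{\bf Case 1.} Suppose $t>\mu/1000$. We show that some outcome is irregular. Split the indices by their residue modulo 3. In each class the $|u_i|$ sum to at least $t/3$. Keeping the dominant sign in each class gives disjoint sets $I_1,I_2,I_3$ with $|\sum_{i\in I_j}u_i|\geq t/6$.

Fix distinct $\gamma_1,\ldots,\gamma_4\in Q$, and assign $\gamma_4$ to all other indices. Assign either $\gamma_j$ or $\gamma_4$ to the whole of $I_j$. One of these two choices gives $|y_{\gamma_j}|\geq t/12$. Since $\|y\|\leq3\mu+t<3001t$, three coordinates of $y$ then exceed $\eta\|y\|$ in absolute value.

{\bf Case 2.} Suppose $t\leq\mu/1000$. The \emph{centre} of a pair $(\alpha,\beta)\in Q^2$ is $y_0+u_1e_\alpha+u_2e_\beta$. The outcomes of this pair are those with $(\alpha_1,\alpha_2)=(\alpha,\beta)$, and they lie within distance $t$ of its centre. Call the pair \emph{near} if its centre has norm at most $10t$, and \emph{far} otherwise.

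The outcomes of a far pair have norm greater than $9t$, so they are non-zero. Let $y,y'$ be two of them, with $y\in K_{\gamma\gamma'}$. Then $y_\gamma>8t$, so $\|y-y'\|<y_\gamma/4$. Hence $y'_\gamma>y_\gamma/2$, $y'_{\gamma'}<-y_\gamma/2$ and $\|y'\|<2y_\gamma$. If $y'$ is regular, it must therefore lie in $K_{\gamma\gamma'}$ too.

So the outcomes of a far pair are all regular iff one cone contains them all. We can test this, since a cone is given by linear inequalities, and a linear function of the outcome can be maximised one index at a time. If some far pair fails the test, we report an irregular outcome. Otherwise, if there is no near pair, we return an inconsistent system.

Now suppose that every far pair passes and some pair is near. Then $\|y_0\|\leq2|u_1|+\mu/100$, so $\mu\leq3|u_1|$ and $10t\leq0.03|u_1|$. If all near pairs have the same first entry $\alpha$, we record the equation $\alpha_1=\alpha$ and absorb $u_1e_\alpha$ into $y_0$.

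If not, let $(\alpha,\beta)$ be any near pair, and choose a near pair $(\alpha',\beta')$ with $\alpha'\neq\alpha$. Then
\[
\|u_1(e_\alpha-e_{\alpha'})+u_2(e_\beta-e_{\beta'})\|\leq0.06|u_1|.
\]
If $u_1u_2>0$, this forces $\beta=\alpha'$ and $|u_2|\geq0.94|u_1|$. Take distinct $\gamma,\gamma'\notin\{\alpha,\alpha'\}$. The centre of $(\gamma,\gamma')$ is within $0.03|u_1|$ of $u_1(e_\gamma-e_\alpha)+u_2(e_{\gamma'}-e_{\alpha'})$. So this pair is far. Its outcomes have norm below $2|u_1|$ and four coordinates of absolute value at least $0.9|u_1|$, which contradicts their regularity.

Hence $u_1u_2<0$, and the displayed inequality forces $\beta=\alpha$. This holds for every near pair. We record the equation $\alpha_1=\alpha_2$ and replace $u_1,u_2$ by the single number $u_1+u_2$.

Whichever equation we record, all outcomes that violate it belong to far pairs, so they are regular and non-zero. We can therefore recurse on the smaller instance. There are at most $k$ rounds, and no number exceeds the original value of $\|y_0\|+\sum_i|u_i|$.
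\myqed

\subsection*{A REGION FOR EACH MACHINE}

We use the halting problem in the following form.

\begin{proposition}\label{array}
From a Turing machine $M$ we can construct a finite set $\Sigma$, distinct symbols $\bot,\top\in\Sigma$, and a function $F:\Sigma^2\to\Sigma\setminus\{\bot\}$ with the following property. For $i,j\geq1$ define
\[
T(1,j)=T(i,1)=\bot,\qquad T(i+1,j+1)=F(T(i,j+1),T(i+1,j)).
\]
Then $M$ halts on the empty input iff $T(r,r)=\top$ for some $r$.
\end{proposition}
\myproof
We may assume that $M$ never moves left of its starting cell. Write configurations as infinite words, with the state attached to the scanned letter. Each letter of the next configuration depends on three adjacent letters of the current one. So a finite transducer that reads and writes one letter at a time can output the next configuration, shifted right by one cell. On input $\bot\bot\cdots$, let it output the initial configuration.

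Let each entry $T(i,j)$ with $i,j\geq2$ hold an output letter and a state of the transducer. The function $F$ takes the input letter from the entry above and the state from the entry to the left, where $\bot$ stands for the initial state. Successive rows then hold successive configurations. Finally, let $F$ return $\top$ whenever an argument is $\top$ or holds a halting state of $M$. The symbol $\top$ appears iff $M$ halts. It then spreads right and down, and so reaches the diagonal.
\myqed

Number the elements of $\{0,1,2\}\times\Sigma$ from $1$ to $\ell$, and call them \emph{labels}. Let $G=10^8$, $C_0=1$, and $C_i=10^4G^i$ for $1\leq i<\ell$.

\medskip
\noindent{\bf $\bullet$ Messages:} There is a spoiler, there are two messages $g_1,g_2$, and there are \emph{ordinary} messages $(\tau,\alpha_1,\alpha_2,\alpha_3)$. Here $\tau\in\{-1,0,\ldots,11\}$ is the \emph{type}, and $\alpha_j\in Q$ is the value at \emph{port} $j$. The first bit of a value is a truth value. The other four bits say which of four \emph{marks} $A,A',B,B'$ the port carries. There are $13\cdot32^3+3<10!-2$ messages, whatever $M$ is.

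Each type $\tau$ has a multiplier $\lambda_j(\tau)$ for each port $j$, as follows. The named types are numbered from 1 to 11.
\begin{center}
\begin{tabular}{|l|l|}
\hline
type & multipliers\\
\hline
$-1$ and $0$ & $0$ at every port\\
source$_j$, for $j=1,2,3$ & $1$ at port $j$, $0$ elsewhere\\
anchor$_j$, for $j=1,2,3$ & $-G$ at port $j$, $0$ elsewhere\\
copy, clause, gate, head, tail & $-1$ at every port\\
\hline
\end{tabular}
\end{center}

\noindent{\bf $\bullet$ Wiring:} A tally $z$ is \emph{typed} if it uses only ordinary messages and $\sum\tau\,z(\tau,\alpha_1,\alpha_2,\alpha_3)=0$. Its \emph{port vectors} are
\[
y^j=\sum\lambda_j(\tau)\,z(\tau,\alpha_1,\alpha_2,\alpha_3)\,e_{\alpha_j}\qquad(j=1,2,3).
\]
Both sums are over all ordinary messages. The tally is \emph{wired} if it is typed, all three port vectors are zero, and $\alpha_1=\alpha_2=\alpha_3$ in every used message whose type is not clause, gate, head or tail.

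\medskip
\noindent{\bf $\bullet$ Reading the marks:} A mark \emph{occurs} if some used message carries it at some port. It is an \emph{input} if some used clause message does.

For marks $U,V$, possibly equal, let $\hd(U,V)$ be the total tally of the head messages that carry $U$ at port 1 and $V$ at port 2. Define $\tl(U,V)$ and $\gate(U,V)$ in the same way. Let $\gate(U,V,V')$ be the part of $\gate(U,V)$ that also carries $V'$ at port 3.

Let $i\in\{1,\ldots,\ell-1\}$ be least with $\hd(U,V)\leq C_i\,\tl(U,V)$, and let $i=\ell$ if there is none. We write label number $i$ as $(\delta(U,V),\sigma(U,V))$.

\medskip
\noindent{\bf $\bullet$ Laws:} Informally, each mark points at a conjunction of inputs. The number $\delta$ says whether the second conjunction is no longer than the first, longer by one, or longer by more. The symbol $\sigma$ is the entry of $T$ indexed by the two lengths. Formally, the \emph{laws} are these statements about $z$.
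\begin{itemize}
\item[(L1)] If $A$ is an input, then $\sigma(A,A)=\bot$.
\item[(L2)] If $\sigma(A,A)=\bot$, then $\sigma(A,B)=\sigma(B,A)=\bot$.
\item[(L3)] If $\sigma(A,A)=\bot$ and $\delta(A,B)=0$, then $\sigma(B,B)=\bot$.
\item[(L4)] If $\delta(A,A')=1$ and $\delta(A',B)=0$, then $\delta(A,B)\leq1$.
\item[(L5)] If $\delta(A,A')=\delta(B,B')=1$, then $\sigma(A',B')=F(\sigma(A,B'),\sigma(A',B))$.
\item[(L6)] If $\sigma(A,A)\neq\top$ and $B$ is an input, then $\gate(A,B)>0$.
\item[(L7)] If $2\,\gate(A,B,A')>\gate(A,B)$, then $\delta(A,A')\leq1$.
\end{itemize}

\begin{dfn}
A tally $z$ is in $W_M$ if it does not use the spoiler and at least one of the following holds.
\begin{itemize}
\item[(R1)] $z(g_1)$ and $C_i\,z(g_2)$ are close for some $0\leq i<\ell$.
\item[(R2)] $z$ is typed and some port vector is irregular.
\item[(R3)] $z$ is wired, all four marks occur, and some law fails.
\item[(R4)] $z$ is wired and no mark occurs. In every used gate message, the third truth value is the conjunction of the first two. In every used clause message, exactly one truth value is true.
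\end{itemize}
\end{dfn}

All these conditions are Boolean combinations of homogeneous linear inequalities with integer coefficients. The message of type 0 with all bits zero is blank. So $W_M$ is a region, and it can be computed from $M$.

\subsection*{WEIGHTED VOTES, TRACTABLE CASE}

\begin{proposition}\label{easy}
If $M$ does not halt on the empty input, then $\reach(W_M)$ is polynomial.
\end{proposition}
\myproof
If $x$ uses the spoiler, we answer no. Otherwise we test (R1) to (R4) in turn, and answer yes as soon as one of them is reachable.

{\bf Step 1: types.} We test (R1) with Proposition~\ref{close}, letting the other manipulators send the blank message. Suppose that it is unreachable. The remaining conditions need a typed tally, so we may assume $x(g_1)=x(g_2)=0$. Then $w_i$ and $C_hw_j$ are not close for any $h$ and any $i\neq j$. Hence the weights are separated, and they stay separated if some of them are multiplied by one common $C_h$.

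By Proposition~\ref{lex}, at most one assignment of types to the manipulators gives a typed tally, and we can find it. If there is none, we answer no. From now on each manipulator has a known type.

{\bf Step 2: variables.} We test (R2) by applying Proposition~\ref{diff} to each port $j$. Here $y_0$ is the contribution of $x$ to $y^j$, and $u_i=\lambda_j(\tau_i)w_i$, where $\tau_i$ is the type of manipulator $i$. If (R2) is unreachable, we obtain equations on the $3k$ port values that are equivalent to $y^1=y^2=y^3=0$.

Add the equations between the ports of one manipulator that a wired tally requires. We answer no if the system is inconsistent, or if $x$ uses a message that is not allowed in a wired tally. Otherwise the equations between ports divide them into at most $3k$ classes, which we call \emph{variables}. Some variables are \emph{pinned} to a constant, and the others are \emph{free}. The reachable wired tallies are exactly those obtained by giving each free variable an arbitrary value in $Q$.

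{\bf Step 3: defects.} On wired tallies, (R3) is a fixed Boolean combination of inequalities. Each says that one of the following is positive:
\begin{itemize}
\item the total tally of the messages, or of the clause messages, that carry a given mark at a given port;
\item $\gate(A,B)$ or $2\,\gate(A,B,A')-\gate(A,B)$;
\item $\hd(U,V)-C_h\,\tl(U,V)$.
\end{itemize}
Each inequality has the form $\theta+\sum_ic_iw_i'>0$, where $\theta$ comes from $x$ and $c_i\in\{-1,0,1\}$. Here $w_i'=w_i$, except that $w_i'=C_hw_i$ for tail manipulators in the last kind of inequality. By Step~1, the $w_i'$ are separated.

Try every way of making these inequalities true or false that implies (R3). For each inequality, try each of the $O(k)$ conditions given by Proposition~\ref{lex}. The number of inequalities depends only on $M$, so there are polynomially many cases.

Given the type of manipulator $i$, a prescribed value of $c_i$ is automatic, or impossible, or a conjunction of literals in its mark bits, or one clause of negative literals. So each case is a Horn formula in the mark bits of the variables. This decides whether (R3) is reachable.

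{\bf Step 4: the circuit is closed.} Suppose that (R3) is unreachable. We answer no if $x$ uses a message forbidden by (R4), or if some variable is pinned to a value that carries a mark. Otherwise $x$ contributes nothing to the sums in the laws.

For free variables $u,v$, let $(\delta(u,v),\sigma(u,v))$ be the label of $(U,V)$ when $U$ is carried by $u$ alone and $V$ by $v$ alone. This depends only on $u$ and $v$. Call a variable an \emph{input} if it contains a port of a clause manipulator. Placing the four marks on any four free variables, not necessarily distinct, gives a wired tally in which all marks occur. So the laws hold for all free variables.

A \emph{ladder} is a sequence $v_1,\ldots,v_n$ of free variables with $\sigma(v_1,v_1)=\bot$ and $\delta(v_i,v_{i+1})=1$ for all $i<n$. A variable is \emph{grounded} if it ends a ladder. By (L1), free inputs are grounded. By (L2), (L5) and induction, every ladder satisfies $\sigma(v_i,v_j)=T(i,j)$. Since $M$ does not halt,
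\begin{equation}\label{nostop}
\sigma(u,u)\neq\top\quad\mbox{for every grounded }u.
\end{equation}

Next, if $v_1,\ldots,v_n$ is a ladder and $u$ is a free variable with $\delta(v_n,u)\leq1$, then $u$ is grounded. We prove this by induction on $n$. If $\delta(v_n,u)=1$, we extend the ladder. If $\delta(v_n,u)=0$ and $n=1$, then $u$ alone is a ladder by (L3). If $\delta(v_n,u)=0$ and $n>1$, then $\delta(v_{n-1},u)\leq1$ by (L4), and the induction hypothesis applies.

Let $\Phi$ be the Horn formula on the truth values of the variables that expresses the pins and the gate constraints of (R4). Take a grounded variable $u$ and a free input $v$. By (\ref{nostop}) and (L6), some gate manipulator has its first port in $u$ and its second in $v$. Let $u'$ be the variable at the third port of the heaviest such manipulator. Then $\Phi$ implies $u'=u\wedge v$.

Since the weights are separated, this manipulator supplies more than half of $\gate(u,v)$. So if $u'$ is free, then $\delta(u,u')\leq1$ by (L7). Hence $u'$ is either pinned or grounded.

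It follows by induction on length that every conjunction of free inputs, viewed as a function on the models of $\Phi$, is constant or equal to a grounded variable. Indeed, consider appending a free input $v$. The constant false stays false, the constant true becomes $v$, and a grounded $u$ becomes $u'$. So there are at most $3k+2$ such functions.

{\bf Step 5: exhaustive search.} For a model $s$ of $\Phi$, let $f_s$ be the conjunction of the free inputs that are true in $s$. If some free input is true in $s$ and false in another model $s'$, then $f_s$ is false at $s'$ whilst $f_{s'}$ is true there. So the models of $\Phi$ have at most $3k+2$ different restrictions to the inputs.

We list these restrictions by assigning the inputs one at a time, and discarding partial assignments that make $\Phi$ unsatisfiable. At most $3k+2$ survive each stage. Condition (R4) is reachable iff some assignment on the final list satisfies all the clause constraints.
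\myqed

\subsection*{WEIGHTED VOTES, INTRACTABLE CASE}

\begin{proposition}\label{hard}
If $M$ halts on the empty input, then $\reach(W_M)$ is NP-hard.
\end{proposition}
\myproof
Fix $r$ with $T(r,r)=\top$. We reduce from 1-in-3-SAT on positive clauses, with Boolean variables $1,\ldots,N$.

{\bf The circuit.} Introduce a variable $v_I$ for each $I\subseteq\{1,\ldots,N\}$ with $1\leq|I|\leq r$, and write $v_i$ for $v_{\{i\}}$. A \emph{fact} is a type together with a triple of variables. We create these facts:
\begin{itemize}
\item a clause fact $(v_h,v_i,v_j)$ for each clause $\{h,i,j\}$;
\item a gate fact $(v_I,v_i,v_{I\cup\{i\}})$ for each $i$ and each $v_I$ with $|I|<r$;
\item a head fact and a tail fact, both $(v_I,v_J,v_I)$, for each ordered pair $(v_I,v_J)$;
\item a copy fact $(v,v,v)$ for each variable $v$.
\end{itemize}

{\bf The weights.} Give the facts $\phi$ distinct exponents $n(\phi)\geq0$ as follows. Gate facts with smaller $|I|$ get larger exponents. Each pair $(v_I,v_J)$ gets its own block of $\ell+1$ consecutive exponents, and pairs with smaller $|I|+|J|$ get higher blocks. Within this block, the exponent of the head fact exceeds that of the tail fact by the number of the label
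\[
L(|I|,|J|),\qquad\mbox{where}\quad L(i,j)=\big(\min(2,\max(0,j-i)),\ T(i,j)\big).
\]
For each variable $v$ and port $j$, reserve two further exponents $n(v,j)$ and $n(v,j)+1$, larger than those of all facts.

We create the following manipulators, each with an \emph{intended type}. For each fact $\phi$, there is one of the same type as $\phi$ with weight $G^{n(\phi)}$. For each $v$ and $j$, there is one of type anchor$_j$ with weight $G^{n(v,j)}$, and one of type source$_j$ with weight
\[
G^{n(v,j)+1}+\sum_{\phi:\ \phi_j=v}G^{n(\phi)},
\]
where $\phi_j$ is the $j$th variable of $\phi$. The tally $x$ uses only the message of type $-1$ with all bits zero. Its coordinate there is $\sum_i\tau_iw_i$, where $\tau_i$ is the intended type of manipulator $i$. Since $r$ and $\ell$ are constants, polynomially many exponents suffice, and the construction takes polynomial time.

Different manipulators have different leading exponents in base $G$. A non-empty set of manipulators has total weight between $G^n$ and $2G^n$, where $n$ is its largest leading exponent.

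{\bf (R1) is unreachable.} The ratio between the weights of two disjoint non-empty sets of manipulators is within a factor 2 of $G^d$ for some integer $d\neq0$. It therefore differs from every $C_i$ by a factor of at least 5000. An empty set has weight zero, which is close to nothing. In particular, the weights are separated. By Proposition~\ref{lex}, a reachable tally is typed iff every manipulator sends an ordinary message of its intended type.

{\bf (R2) is unreachable.} Fix a port $j$. Let $\alpha(v)$ and $\beta(v)$ be the values that the source and the anchor for $(v,j)$ send at this port, and let $\gamma(\phi)$ be the value that the manipulator for $\phi$ sends there. Then
\[
y^j=\sum_vG^{n(v,j)+1}\big(e_{\alpha(v)}-e_{\beta(v)}\big)+\sum_\phi G^{n(\phi)}\big(e_{\alpha(\phi_j)}-e_{\gamma(\phi)}\big).
\]
The exponents in this sum are distinct. If the largest non-zero term is $G^n(e_\alpha-e_\beta)$, the others together have norm at most $G^n/(G-1)$. So $y^j$ is a non-zero member of $K_{\alpha\beta}$. Hence $y^j$ is always regular, and it is zero iff every term vanishes.

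In a wired tally, the copy fact for $v$ makes the three sources for $v$ agree. So the reachable wired tallies correspond exactly to the assignments of a value in $Q$ to each variable $v_I$. The manipulator for a fact sends the values of its three variables. Sources and anchors send the value of their variable at every port.

{\bf (R3) is unreachable.} Suppose that all four marks occur in a wired tally. A mark $U$ may be carried by many variables. Let its \emph{rank} $\rho(U)$ be the least $|I|$ such that $v_I$ carries $U$.

Among the pairs $(v_I,v_J)$ in which $v_I$ carries $U$ and $v_J$ carries $V$, consider the one with the highest block. It has $|I|=\rho(U)$ and $|J|=\rho(V)$, and it supplies the leading term of both $\hd(U,V)$ and $\tl(U,V)$. So the ratio of these two sums is between $G^i/2$ and $2G^i$, where $i$ is the number of its label. By the choice of the constants $C_i$,
\[
(\delta(U,V),\sigma(U,V))=L(\rho(U),\rho(V)).
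\]

We now check the laws. An input has rank 1, and $\sigma(U,U)=\bot$ iff $\rho(U)=1$. This gives (L1), (L2) and (L3). In (L4) we have $\rho(B)\leq\rho(A')=\rho(A)+1$. Law (L5) is the recurrence for $T$.

In (L6), $\sigma(A,A)\neq\top$ implies $\rho(A)<r$, and some $v_i$ carries $B$. So the required gate fact exists. In (L7), the heaviest gate counted in $\gate(A,B)$ outweighs all the others together, so its third variable $v_{I\cup\{i\}}$ must carry $A'$. By the order of the gate facts, this gate has $|I|=\rho(A)$. Hence $\rho(A')\leq\rho(A)+1$, as required.

{\bf (R4) is reachable iff the formula is satisfiable.} A tally satisfying (R4) makes exactly one variable true in each clause. Conversely, given a satisfying assignment, give $v_I$ the conjunction of the values of the members of $I$, and use no marks.
\myqed

\section{UNDECIDABILITY}

Applying Propositions~\ref{nested} and~\ref{single} to $W_M$, and using Propositions~\ref{easy} and~\ref{hard}, gives our main result.

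\begin{theorem}\label{main}
From a Turing machine $M$ we can compute the following rules on 23 candidates: a Condorcet consistent combination $Z_M$ of threshold rules, and two bloc manipulable generalized scoring rules $X_M$ and $Y_M$. If $M$ halts on the empty input, weighted manipulation is NP-complete for both $Z_M$ and $X_M+Y_M$. If it does not, weighted manipulation is polynomial for both.
\end{theorem}

Table~\ref{summary} collects the cases.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
& $M$ halts & $M$ does not halt\\
\hline
each base rule of $Z_M$ & P & P\\
$X_M$ and $Y_M$ & P & P\\
\hline
$Z_M$ & NPC & P\\
$X_M+Y_M$ & NPC & P\\
\hline
\end{tabular}
\caption{Weighted manipulation of the rules built from $M$}\label{summary}
\end{table}

\begin{corollary}
Suppose that P $\neq$ NP. Given a combination of threshold rules on 23 candidates, it is undecidable whether weighted manipulation is NP-hard, and undecidable whether it is polynomial. The polynomial cases are not even recursively enumerable. The same holds for a single run-off between two bloc manipulable generalized scoring rules on 23 candidates.
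\end{corollary}
\myproof
If P $\neq$ NP, the two outcomes in Theorem~\ref{main} exclude each other. The machines that do not halt on the empty input are not recursively enumerable.
\myqed

So, unless P = NP, no computable list of decidable sufficient conditions covers all the polynomial cases. The usual axioms of mathematics do not cover them either.

\begin{corollary}
Suppose that ZFC together with the axiom P $\neq$ NP is consistent. We can construct a combination of threshold rules on 23 candidates for which weighted manipulation is polynomial, although this theory cannot prove that it is.
\end{corollary}
\myproof
Let $M$ search for a contradiction in the theory. It does not halt, so manipulation of $Z_M$ is polynomial. The proof of Theorem~\ref{main} can be carried out in ZFC. If the theory proved that manipulation of $Z_M$ is polynomial, it would therefore prove that $M$ does not halt. It would then prove its own consistency, contrary to G\"odel's second incompleteness theorem.
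\myqed

\section{CONCLUSION}

We have asked which combinations of easily manipulated voting rules are hard to manipulate with weighted votes. Unless P = NP, no algorithm answers this question. This is so even for Condorcet consistent combinations of threshold rules on 23 candidates, and even for one run-off between two bloc manipulable generalized scoring rules. Effective classifications like those in \cite{nwx,hh} must therefore stay within narrower families of rules.

Our rules are artificial and not neutral. The proof also needs weights in binary, since dynamic programming over tallies solves the unary case for any fixed generalized scoring rule. We have not tried to minimise the number of candidates. It would be interesting to know whether the question becomes decidable with three candidates, or for neutral rules.

\end{document}
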